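# Intrinsic Storage Valuation by Virtual Costs: Sharp Error Bounds for Volume Dependent Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When injection and release rates are constant, a cycle constraint on a storage can be replaced by a virtual operating cost. We determine how accurate this replacement is when the rates depend on the volume. We consider the intrinsic (deterministic) problem with proportional operating costs, equal initial and terminal volumes, and positive rates, with injection non-increasing and release non-decreasing in the volume.

If both rate curves are concave, the replacement is exact. For every other such storage, the worst relative error over forward curves has exact order $N^{-1/2}$ as the number $N$ of permitted cycles grows. If each rate varies by at most a factor $\kappa$, the error is at most $4\kappa/\sqrt N$. For $\kappa\ge2$ and $N\ge1000$ the order $\min\{1,\kappa/\sqrt N\}$ is attained.

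For rational step rates and delivery periods of arbitrary rational lengths, the problem with a virtual cost is solvable exactly in polynomial time. The cycle constrained problem is NP-hard for every fixed storage with at least one step.

## 1 Introduction

The owner of a storage earns money by moving a commodity from cheap delivery periods to expensive ones. Two contractual terms often complicate this task. A cycle constraint limits the total volume that may be injected. A table of *ratchets* makes injection slower as the storage fills, and release slower as it empties.

Dynamic programming handles a cycle constraint at the expense of a second state variable. Lesnik [1] showed how to avoid this in the intrinsic problem. One drops the constraint, charges a virtual cost per injected unit, and adjusts the cost until the constraint is met. This equivalence is derived for constant rates in Sec. 4.3 of [1]. Volume dependent rates are treated separately in Sec. 4.4, where the trigger price description of the optimal exercise is shown to survive. We ask how far the virtual cost method extends when both features are present.

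The virtual cost is a Lagrange multiplier, so its error is a duality gap. Lagrangian methods are well developed for convex storage problems [2], and opportunity costs of the same kind are used for battery degradation [3]. A table of steps, however, makes the problem non-convex. For independent non-convex blocks sharing one budget, the estimates of Aubin and Ekeland [4] bound the gap by the contribution of a bounded number of blocks. If storage cycles were independent, this would suggest a relative error of order $1/N$ for $N$ cycles. For general constrained path problems [5] the gap need not be small at all. We know of no earlier estimate for a storage with ratchets.

In this paper we find the order of the error for deterministic prices, positive monotone rates, and equal initial and terminal volumes. It is zero for concave rate curves. For every other storage in this class it is $N^{-1/2}$ for large $N$, however small the departure from concavity. We also find the sharp dependence on the ratio $\kappa\geq2$ between the fastest and slowest rate. Finally, for step rates we show that each virtual cost problem is easy, while the exact constrained problem is NP-hard.

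Our upper bound patches two Lagrangian optima together. This is a known strategy in budgeted combinatorial optimisation; see Berger et al. [6]. Our algorithm uses the lattice arguments of Topkis [7], together with dynamic programming on non-convex piecewise linear functions. Kolmogorov, Pock and Rolínek [8] analysed such dynamic programming for total variation problems without rate constraints.

Sec. 2 formulates the problem. Sec. 3 proves the upper bound, and Sec. 4 constructs forward curves that attain it. Sec. 5 concerns exact computation, and Sec. 6 discusses the results.

## 2 Problem formulation

A *trajectory* is a Lipschitz function $q:[0,T_e]\to[0,Q]$ with

$$q(0)=q(T_e)=q_*,\qquad -r_-(q)\le \dot q\le r_+(q)\quad\text{a.e.}\tag{2.1}$$

The rates $r_\pm$ are positive on $[0,Q]$ and continuous at its ends. The injection rate $r_+$ is non-increasing and the release rate $r_-$ is non-decreasing. Jumps are allowed. The value at a jump is irrelevant, since $\dot q=0$ almost everywhere on a level set of $q$. A *storage* is specified by $Q,q_*,r_+,r_-$, and its *rate ratio* is

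$$\kappa=\max\left\{\frac{\max r_+}{\min r_+},\ \frac{\max r_-}{\min r_-}\right\}.$$

Let $T$ be $Q$ divided by the smallest of all rates. Any volume can be reached from any other within time $T$.

The forward curve $F$ is constant on each of finitely many delivery periods. The cycle variable, the trading profit and the target functional are

$$c(q)=\int(\dot q)^+dt,\qquad P(q)=-\int\dot q\,F\,dt,\qquad S(q)=P(q)-\gamma\,c(q).$$

The total release also equals $c(q)$, so $\gamma\ge0$ is the sum of the unit injection and release costs. The cycle constraint is $c(q)\le c_{max}=NQ$, with $N>0$. The intrinsic value is

$$V=\max\{S(q):c(q)\le NQ\}\ \ge 0 .$$

### 2.1 Elementary properties

We use three facts throughout.

1. A volume $y>x$ can be reached from $x$ within time $\tau$ exactly when $\int_x^y dq/r_+\le\tau$, and similarly for release. Making a trajectory monotone on each delivery period preserves $P$ and does not increase $c$. Our maxima therefore reduce to compact finite-dimensional problems, and they are attained.

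2. Integration by parts gives
$$P(q)=\big(F(0)-F(T_e)\big)q_*+\int q\,dF.\tag{2.2}$$
Up to a constant, any linear form in the volumes at finitely many interior times is thus the profit for some forward curve. Its coefficients are the jumps of $F$. Adding a constant to $F$ changes nothing, so prices can always be made positive.

3. The reflection $q\to Q-q$, $F\to-F$ preserves $P$, $c$ and the class of storages. It exchanges injection with release.

### 2.2 Virtual cost

For a virtual cost $\lambda\ge0$ put

$$W(\lambda)=\max_q\,[S(q)-\lambda c(q)]\ \ge0,\qquad \Lambda=\min_{\lambda\ge0}\,[W(\lambda)+\lambda NQ].$$

Always $V\le\Lambda$. Equality holds exactly when, for some $\lambda$, a maximiser for $W(\lambda)$ meets the cycle constraint, with equality if $\lambda>0$. This is the equivalence used in [1].

For a given storage and a given $\gamma$, we measure the worst relative error by

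$$E(N)=\sup\frac{\Lambda-V}{\Lambda}.$$

The supremum runs over all horizons and forward curves with $\Lambda>0$.

## 3 Accuracy of the virtual cost

**Theorem 1.** *For every storage, every $\gamma\ge0$ and every $N>0$,*

$$E(N)\le\min\left\{1-\frac1\kappa,\ \frac{4\kappa}{\sqrt N}\right\}.$$

*If $r_+$ and $r_-$ are both concave, then $E(N)=0$.*

### 3.1 Two optimal trajectories

Fix a minimiser $\lambda$ in the definition of $\Lambda$. Write $W=W(\lambda)$ and $L=S-\lambda c$, so that $\Lambda=W+\lambda NQ$.

The right and left derivatives of $W(\cdot)$ are minus the smallest and minus the largest cycle variable of a maximiser. Hence some maximiser $q_1$ of $L$ has $c(q_1)\le NQ$. If $\lambda>0$, some maximiser $q_2$ has $c(q_2)\ge NQ$. If $\lambda=0$ or $c(q_2)=NQ$, then $V=\Lambda$. We may therefore assume

$$L(q_1)=L(q_2)=W,\qquad c(q_1)\le NQ<c(q_2).$$

Suppose that both rate curves are concave. Then the set of trajectories is convex. Mix $q_1$ and $q_2$ with weights for which the average of $c(q_1)$ and $c(q_2)$ is $NQ$. Since $c$ is convex and $S$ is concave, the mixture satisfies the cycle constraint and earns at least $\Lambda$. Thus $V=\Lambda$.

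For general rates, mark by a subscript $0$ the storage with constant rates $\min r_+$ and $\min r_-$. If $q$ is a trajectory of the given storage, then $q_*+(q-q_*)/\kappa$ is a trajectory of the constant rate storage. Hence $W(\cdot)\le\kappa W_0(\cdot)$, and

$$\Lambda\le\kappa\Lambda_0=\kappa V_0\le\kappa V.$$

This proves the bound $1-1/\kappa$.

### 3.2 Switching between the trajectories

We now build trajectories that follow $q_2$ first and $q_1$ afterwards. The switch uses only trades that $q_2$ already makes. This is why the final bound does not involve $\gamma$.

Divide the horizon into consecutive windows $I_1,\dots,I_p$, on each of which $q_2$ has total variation $(4\kappa+2)Q$, and a remainder $I_{p+1}$ with smaller variation. Split each of $I_1,\dots,I_p$ into two halves of equal variation. On any interval, the injection and release of $q_2$ differ by at most $Q$. Consequently:

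- on each half window, $q_2$ injects at least $\kappa Q$ and releases at least $\kappa Q$;
- on each of $I_1,\dots,I_{p+1}$, it injects at most $(2\kappa+\frac32)Q\le\frac72\kappa Q$.

For $1\le j\le p$ we define a trajectory $R_j$ that equals $q_2$ outside $I_j$ and meets $q_1$ somewhere in $I_j$. If $q_2$ already meets $q_1$ in $I_j$, take $R_j=q_2$.

Otherwise, suppose first that $q_1<q_2$ on $I_j$. Let $z$ fall from $Q$ to $0$ on the first half window, by performing a fixed fraction of each release of $q_2$. Let it return to $Q$ on the second half, by performing a fixed fraction of each injection of $q_2$. Both fractions are at most $1/\kappa$, so the speed of $z$ is allowed at every volume. If instead $q_2<q_1$ on $I_j$, let $z$ go from $0$ to $Q$ and back in the same way. In both cases set

$$R_j=\operatorname{median}(q_1,q_2,z)\quad\text{on }I_j.$$

This function equals $q_2$ at the ends of $I_j$ and equals $q_1$ at the dividing point. Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence $R_j$ satisfies (2.1).

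Let $\tau_j$ be the first time in $I_j$ at which $R_j=q_1$. Let $A_j$ follow $R_j$ until $\tau_j$, and $q_1$ afterwards.

**Lemma 1.** *The switching losses $\ell_j=W-L(A_j)\ge0$ satisfy $\sum_{j=1}^p\ell_j\le2\kappa W$.*

*Proof.* Let $B_j$ follow $q_1$ until $\tau_j$, and $R_j$ afterwards. Then

$$L(A_j)+L(B_j)=L(R_j)+L(q_1).$$

Since $L(B_j)\le W=L(q_1)$, we get $L(A_j)\ge L(R_j)$.

Put $U_j=q_1+q_2-R_j$. This function lies between $q_1$ and $q_2$, and it equals $q_1$ outside $I_j$. It need not satisfy the rate limits, but $L(U_j)$ is defined by the same integral. Almost everywhere, the pair $(\dot R_j,\dot U_j)$ is either $(\dot q_1,\dot q_2)$ or

$$\big(\sigma\dot q_2,\ \dot q_1+(1-\sigma)\dot q_2\big)\quad\text{for some }\sigma\in[0,1].\tag{3.1}$$

In both cases $(\dot R_j)^++(\dot U_j)^+\le(\dot q_1)^++(\dot q_2)^+$. As $P$ is linear, it follows that $L(R_j)+L(U_j)\ge2W$. Therefore

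$$\ell_j\le L(U_j)-W.\tag{3.2}$$

Let $U$ equal $U_j$ on $I_j$ for every $j\le p$, and $q_1$ on $I_{p+1}$. The windows do not overlap, so the right sides of (3.2) sum to $L(U)-W$.

The speed of $U$ in either direction is at most twice the maximal rate in that direction. Hence $q_*+(U-q_*)/(2\kappa)$ is a trajectory, and its value of $L$ is $L(U)/(2\kappa)$. This value is at most $W$, which proves the lemma. ∎

### 3.3 Choice of the switching time

Put $A_0=q_1$ with $\ell_0=0$ and $\tau_0=0$. Put $A_{p+1}=q_2$ with $\tau_{p+1}=T_e$. Let $J+1$ be the first index for which $c(A_{J+1})>NQ$.

Take $0\le j\le J$. The trajectories $A_j$ and $A_{J+1}$ agree before $I_j$ and after $\tau_{J+1}$; here $I_0=\{0\}$. In between, $A_{J+1}$ injects no faster than $q_2$. Hence

$$NQ-\tfrac72\kappa Q\,(J-j+2)\le c(A_j)\le NQ.\tag{3.3}$$

Let $m\ge1$ be an integer. Some index $j\ge0$ with $J-m<j\le J$ has $\ell_j\le2\kappa W/m$. Indeed, we take $j=0$ if $J<m$, and use Lemma 1 otherwise. For this index, (3.3) gives

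$$V\ge S(A_j)=W-\ell_j+\lambda c(A_j)\ge\Lambda-\frac{2\kappa}{m}\,W-\frac{7\kappa(m+1)}{2N}\,\lambda NQ.$$

For $N\ge16$ take $m=\lceil\sqrt N/2\rceil$. The coefficients of $W$ and of $\lambda NQ$ are then both at most $4\kappa/\sqrt N$. Since $W+\lambda NQ=\Lambda$, we obtain

$$V\ge\Big(1-\frac{4\kappa}{\sqrt N}\Big)\Lambda.$$

For $N<16$ this inequality is trivial. Theorem 1 is proved. ∎

## 4 Worst-case forward curves

Next we show that the square root is unavoidable for every non-concave storage, and that the factor $\kappa$ is needed too.

**Theorem 2.** *Let $\gamma\ge0$ be arbitrary.*

*(a) If $r_+$ or $r_-$ is not concave, there are $a_0>0$ and $N_0$, depending only on the storage, such that*

$$E(N)\ge\frac{a_0}{\sqrt N}\qquad\text{for all }N\ge N_0.$$

*The forward curves can be taken with delivery periods of one fixed length, independent of $N$.*

*(b) For every $\kappa_0\ge2$ and $N\ge1000$ there is a storage with $\kappa\le\kappa_0$, a constant injection rate and a single release step, for which*

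$$E(N)\ge\frac1{14000}\min\left\{1,\frac{\kappa_0}{\sqrt N}\right\}.$$

### 4.1 The construction

By reflection we may assume that $r_-$ is the non-concave curve. Fix a period length $\delta\le1$. Let $\delta\,h(x)$ be the largest net release possible in time $\delta$ from the volume $x$. The function $h$ is continuous and non-decreasing.

Suppose that an affine function $\chi(x)=\alpha+\beta x$ and two volumes $l<u$ satisfy

$$\chi\ge h\ \text{ on }[0,Q],\qquad\chi(l)=h(l),\qquad\chi(u)=h(u).\tag{4.1}$$

Then $\beta\ge0$. The forward curve will make the levels $l$ and $u$ equally attractive at the critical virtual cost, although they use different amounts of the cycle allowance.

Let $N\ge4$. Choose an integer $n$ with $m=n\delta\in[\sqrt N,2\sqrt N]$, and put $\varepsilon=1/m\le\frac12$. Let $K=\lceil\max r_-/\min r_+\rceil$. The horizon contains two kinds of high price intervals.

- There is a train of $n$ *spikes* of length $\delta$, separated by pauses of length $K\delta$. A pause is long enough to replace whatever a spike releases.
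- There are $n'\ge2$ *slow intervals*, one before the train and the others after it.

The slow intervals and the train are separated by gaps from each other and from the ends of the horizon. Every gap and every slow interval has length $\delta\lceil T/\delta\rceil$. The integer $n'$ will be chosen so that

$$D:=(N-n')Q\in[\,m\,h(l),\ m\,h(u)\,].\tag{4.2}$$

For a trajectory $q$, let $x_k$ be the volume at the start of spike $k$. Let $d$ be the total net release during the spikes, and $d'$ the total net release during the slow intervals. Then

$$d+d'\le c(q),\qquad d'\le n'Q,\qquad d\le\delta\sum_kh(x_k).\tag{4.3}$$

In particular,

$$s:=\delta\sum_k\chi(x_k)-d\ \ge\ \delta\sum_k\big(\chi(x_k)-h(x_k)\big)\ \ge\ 0.\tag{4.4}$$

Given a parameter $M\ge0$, use (2.2) to choose $F$ with

$$P(q)=(1-\varepsilon)\beta mq_*+(1+\gamma)d+(2\varepsilon+\gamma)d'-(1-\varepsilon)\beta\delta\sum_kx_k+M(x_1-x_n).$$

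Thus the spikes have height $1+\gamma$ and lie on a falling trend. The slow intervals have height $2\varepsilon+\gamma$. The price also jumps up by $M$ at the first spike and down by $M$ at the last. Substituting the definition of $s$ gives

$$S(q)=(1-\varepsilon)m\chi(q_*)+\varepsilon(d+2d')-(1-\varepsilon)s+M(x_1-x_n)-\gamma\big(c(q)-d-d'\big).\tag{4.5}$$

**Lemma 2.** *Assume (4.1) and (4.2). If every trajectory satisfies*

$$\Phi(q):=\varepsilon|d-D|+(1-\varepsilon)s-M(x_1-x_n)\ \ge\ G>0,$$

*then*

$$E(N)\ge\frac{G}{2\sqrt N\,\big(\chi(q_*)+Q\big)}.$$

*Proof.* Put

$$S^*=(1-\varepsilon)m\chi(q_*)+\varepsilon(D+2n'Q).$$

Then $0<S^*\le m\chi(q_*)+2\varepsilon NQ\le2\sqrt N(\chi(q_*)+Q)$.

For $v\in\{l,u\}$ define a trajectory $q^v$ as follows. It starts every spike at the volume $v$ and releases $\delta h(v)$. It releases $Q$ in every slow interval. At all other times it injects or waits. For this trajectory $s=0$ and $x_1=x_n$, and

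$$d=m\,h(v),\qquad d'=n'Q,\qquad c(q^v)=d+d'.$$

By (4.2), there are weights on $q^l$ and $q^u$ for which the average of $d$ is $D$. The average of $c$ is then $NQ$, and by (4.5) the average of $S$ is $S^*$. Averaging the inequalities $W(\lambda)\ge S(q^v)-\lambda c(q^v)$ gives $\Lambda\ge S^*$.

Now let $q$ satisfy the cycle constraint. By (4.3), $d'\le n'Q-(d-D)^+$. Hence

$$d+2d'\le D+2n'Q-|d-D|.$$

Eq. (4.5) yields $S(q)\le S^*-\Phi(q)$. Thus $0\le V\le S^*-G$, and $1-V/\Lambda\ge G/S^*$. ∎

### 4.2 Arbitrary non-concave rates

We prove Theorem 2(a). Since $r_-$ is monotone and not concave, it has three continuity points $y<\xi<y'$ in $(0,Q)$ such that $r_-(\xi)$ lies strictly below the chord over $[y,y']$. For $x\ge\delta\max r_-$ we have

$$r_-(x-\delta\max r_-)\le h(x)\le r_-(x).$$

Hence there is $\rho>0$ with the following property. For all small $\delta$, the function $h$ lies strictly below its own chord over $[y,y']$ throughout

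$$Z=[\xi-\rho,\xi+\rho]\subset(y,y').$$

Fix such a $\delta$, small enough also that $|x_{k+1}-x_k|\le\rho$ on every trajectory.

On $Z$ the function $h$ is strictly below its least concave majorant. Let $(l,u)\supset Z$ be the maximal open interval on which this holds. The majorant is affine on $[l,u]$, and its affine extension $\chi$ satisfies (4.1). Put

$$\eta=\min_Z(\chi-h)>0,\qquad g=\tfrac12\big(\chi(\xi)-h(\xi)\big)>0,\qquad M=0.$$

Choose $n'$ so that $D$ is within $Q$ of $m(h(\xi)+g)$. For large $N$ we have $n'\ge2$ and $Q\le mg/2$. Then

$$m\,h(\xi)+\tfrac12mg\le D\le m\chi(\xi)-\tfrac12mg.$$

This implies (4.2), because $h(l)\le h(\xi)$ and $\chi(\xi)\le h(u)$. There are three cases.

1. All $x_k\le\xi$. Then $d\le m\,h(\xi)$, so $\Phi\ge\varepsilon(D-d)\ge g/2$.
2. All $x_k\ge\xi$. Then $d+s\ge m\chi(\xi)$. Since $1-\varepsilon\ge\varepsilon$, we get $\Phi\ge\varepsilon(d+s-D)\ge g/2$.
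3. The sequence $x_k$ crosses $\xi$. Then one of its terms lies in $Z$, and (4.4) gives $\Phi\ge\delta\eta/2$.

Lemma 2 applies with $G=\frac12\min\{g,\delta\eta\}$, which does not depend on $N$ or $\gamma$. All intervals in the construction have lengths that are multiples of $\delta$. This proves part (a). ∎

### 4.3 Dependence on the rate ratio

For Theorem 2(b) put $\kappa=\min\{\kappa_0,\sqrt N\}\ge2$, and consider the storage

$$Q=2,\qquad q_*=0,\qquad r_+\equiv\kappa,\qquad r_-(x)=\begin{cases}1,&x<1,\\ \kappa,&x\ge1.\end{cases}\tag{4.6}$$

Here $K=1$. Take $\delta=1/(100\kappa)\le1/200$. The function $h$ equals $x/\delta$ on $[0,\delta]$ and $1$ on $[\delta,1]$. It rises linearly to $\kappa$ on $[1,1+\kappa\delta]$ and is constant afterwards. Thus (4.1) holds with

$$l=\delta,\qquad u=1+\kappa\delta,\qquad\chi(x)=1+\beta(x-\delta),\qquad\beta=\frac{\kappa-1}{1+(\kappa-1)\delta}\ge\frac{\kappa}{2.02}.$$

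Choose $n'$ so that $|D-m(1+\beta/4)|\le1$. Since $N\ge1000$, we have $1\le m\beta/25$, and (4.2) follows. Since $\kappa\le\sqrt N$, we also have

$$D\le\tfrac12(N+3\sqrt N)+1\le2N-4,$$

so $n'\ge2$.

In this storage a passage from $l$ up to $u$ is fast, and therefore cheap. We penalise it by taking $M=\beta/180$. The last term of $\Phi$ is always at least $-2M=-\beta/90$. There are four cases.

1. All $x_k\le1$. Then $d\le m$, so $D-d\ge m\beta/5$ and $\Phi\ge\beta/5-\beta/90$.

2. All $x_k\ge\frac12$. Then $d+s\ge m\big(1+\beta(\frac12-\delta)\big)\ge D+m\beta/5$, and the same bound holds.

3. We have $x_1\le\frac23$ and $x_n\ge\frac56$. Then $\Phi\ge M/6=\beta/1080$.

4. None of the above holds. Then some term exceeds $1$, some term is below $\frac12$, and either $x_1>\frac23$ or $x_n<\frac56$. So the sequence descends through $(\frac12,\frac23)$ or through $(\frac56,1)$.

   The truncated sequence $\min\{x_k,1\}$ falls by at most $2\delta$ per step. Hence at least $1/(12\delta)-1$ terms lie in the interval crossed. There $\chi-h\ge0.49\beta$, and (4.4) gives
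   $$s\ge0.49\beta\Big(\frac1{12}-\delta\Big)\ge\frac\beta{30}.$$
   Thus $\Phi\ge\beta/60-\beta/90=\beta/180$.

We apply Lemma 2 with $G=\beta/1080$ and $\chi(q_*)+Q\le3$. It gives

$$E(N)\ge\frac{\beta}{6480\sqrt N}\ge\frac{\kappa}{14000\sqrt N},$$

which proves part (b). ∎

## 5 Exact solution for step rates

One might hope to remove the error by a more elaborate search that still runs in polynomial time. For step rates we show that this would imply P = NP. In this section all data, including the lengths of the delivery periods, are rational numbers written in binary.

**Theorem 3.** *Let $r_+$ and $r_-$ be step functions with finitely many steps.*

*(a) The value $W(\lambda)$, and the end-of-period volumes of a maximiser, can be computed exactly in polynomial time. The rate tables may be part of the input.*

*(b) Fix $\gamma\ge0$ and any such storage whose rates are not both constant. Given a forward curve, a cycle limit and a number $V'$, it is NP-hard to decide whether $V\ge V'$.*

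Part (a) is proved in Appendix A. For part (b) we reduce from Subset Sum [9]: given positive integers $w_1,\dots,w_n$ and $w$, decide whether some of the $w_i$ sum to $w$.

By reflection, assume that $r_-$ jumps from $a_1$ to $a_2>a_1$ at a volume $\theta\in(0,Q)$. Put

$$\tau_i=\frac{\tau w_i}{\sum_jw_j},\qquad l_i=\theta-2a_1\tau_i,\qquad u_i=\theta+a_2\tau_i.$$

The fixed rational $\tau>0$ is so small that $[l_i,u_i]$ lies in $(0,Q)$ and contains no other step of $r_-$.

The horizon consists of an initial period of length $T$, followed by $n$ blocks. Block $i$ has four periods, of lengths

$$\int_0^{u_i}\frac{dq}{r_+},\qquad\tau_i,\qquad\int_{l_i}^Q\frac{dq}{r_+},\qquad T.$$

Denote the volumes at the starts of these periods by $e_i$, $x_i$, $y_i$ and $Q-e_i'$, and put $d_i=x_i-y_i$. The lengths of the first and third periods imply

$$x_i\le u_i+\kappa e_i,\qquad y_i\ge l_i-\kappa e_i'.\tag{5.1}$$

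Counting the injection in these periods gives

$$c(q)\ge\sum_i(Q+d_i-e_i-e_i').\tag{5.2}$$

Let $\rho=(a_2-a_1)/(a_1+a_2)\in(0,1)$. The linear form $d-\rho x$ takes a common value $\omega_i$ at the two points

$$(x,d)=(\theta-a_1\tau_i,\ a_1\tau_i)\quad\text{and}\quad(x,d)=(u_i,\ a_2\tau_i).\tag{5.3}$$

We claim that

$$d_i-\rho x_i\le\omega_i+\kappa(e_i+e_i'),\tag{5.4}$$

and that when $e_i=e_i'=0$, equality holds only at the points (5.3). There are three ranges of $x_i$.

- If $x_i\le\theta-a_1\tau_i$, use $d_i\le x_i-l_i+\kappa e_i'$ and $\rho<1$.
- If $\theta-a_1\tau_i<x_i<u_i$, consider the largest possible release as a function of $x_i$. It equals $a_1\tau_i$ up to $\theta$, and then rises linearly to $a_2\tau_i$ at $u_i$. It is therefore strictly below the chord joining the points (5.3).
- If $x_i\ge u_i$, then $y_i\ge\theta$. Hence $d_i-\rho x_i\le\omega_i+(1-\rho)(x_i-u_i)$, and (5.1) applies.

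Put $\mu=1+\gamma$. By (2.2), choose $F$ so that

$$P(q)=P_0+\sum_i\big[(\mu+1)d_i-\rho x_i-(\mu+\kappa+1)(e_i+e_i')\big],$$

where $P_0$ is an explicit constant. Eqs. (5.2) and (5.4) give

$$S(q)-c(q)\le P_0-\mu nQ+\sum_i\omega_i-\sum_i(e_i+e_i').$$

For each choice of one point (5.3) per block, there is a trajectory through these points with all $e_i=e_i'=0$ and with equality in (5.2). Therefore $W(1)=P_0-\mu nQ+\sum_i\omega_i$, and the maximisers are exactly the trajectories of this kind. Their cycle variables are

$$nQ+a_1\tau+(a_2-a_1)\,\tau\,\frac{\sum_{i\in I}w_i}{\sum_jw_j},\qquad I\subset\{1,\dots,n\}.$$

Define $c_{max}$ by this expression with $w$ in place of $\sum_{i\in I}w_i$. Put $V'=W(1)+c_{max}$. Then $V\ge V'$ exactly when some maximiser has cycle variable $c_{max}$, that is, when some subset sums to $w$. All data have polynomial size, so part (b) follows. ∎

## 6 Discussion

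We summarise the results for the storages of Sec. 2.

- **Concavity is the exact limit of the method.** A virtual cost reproduces the cycle constraint for all forward curves and all cycle limits if and only if both rate curves are concave. In every other case $E(N)=\Theta(N^{-1/2})$ as $N\to\infty$.

- **The square root balances two losses.** A switch between two optimal trajectories can be expensive. Searching $m$ windows for a cheap switch reduces the relative loss to $O(\kappa/m)$, but may leave a fraction $O(\kappa m/N)$ of the cycle allowance unused. Sec. 4 shows that this conflict cannot be avoided.

- **Deep ratchets need many cycles.** For $\kappa\ge2$ and $N\ge1000$, the worst error among storages with rate ratio at most $\kappa$ has order $\min\{1,\kappa/\sqrt N\}$. It therefore starts to decay only when $N$ is of order $\kappa^2$. We have not optimised the constants, which are far apart.

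- **With few cycles the error can be large.** Take the storage (4.6) with $\gamma=0$ and $N=\frac12$. Let the prices be $0,1,0$ on periods of lengths $2,\tau,2$, where $\tau\le1/\kappa$. The cycle limit keeps the volume at or below $1$, so $V=\tau$. The trajectory that fills to $1+\kappa\tau$ earns $\kappa\tau$. Averaging it with the idle trajectory gives $\Lambda\ge\kappa\tau/(1+\kappa\tau)$. Letting $\tau\to0$ shows that the bound $1-1/\kappa$ is sharp here.

- **Convexifying the rate constraints does not help.** The mixture of $q^l$ and $q^u$ in Lemma 2 obeys the cycle constraint and has value $S^*$. Theorem 2 thus also applies to any relaxation that replaces the trajectories by a convex set containing them, even their exact convex hull.

- **The virtual cost problem is a real simplification.** For step rates it is solvable in polynomial time despite being non-convex, while the constrained problem is NP-hard. The reduction uses finely specified period lengths, and it concerns exact values only.

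We have not treated stochastic prices, storage losses, or rates that vanish at some volume.

## Appendix A. Computation of the virtual cost problem

Let there be $n$ delivery periods and at most $p\ge1$ rate steps, and put $\mu=\gamma+\lambda$. In period $k$, the volumes reachable from $x$ form an interval $[g_k(x),f_k(x)]$ containing $x$. By Sec. 2.1, the maps $g_k$ and $f_k$ are continuous, non-decreasing and piecewise affine. They have $O(p)$ breakpoints and can be computed in polynomial time.

Let $Y_k(x)$ be the optimal value after period $k$, starting from the volume $x$. Its domain is the interval of volumes from which $q_*$ can still be reached. We have $Y_n(q_*)=0$ and

$$Y_{k-1}(x)=\max_{g_k(x)\le y\le f_k(x)}\big[Y_k(y)-F_k(y-x)-\mu(y-x)^+\big],\tag{A.1}$$

with $y$ restricted to the domain of $Y_k$. The feasible interval for $y$ depends continuously on $x$, so each $Y_k$ is continuous on its domain. We show that it has $O(pn^2)$ affine pieces.

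**Few itineraries are optimal.** For each period, divide $[0,Q]$ into $O(p)$ consecutive closed cells on which both reachability maps are affine. The *itinerary* of a sequence of volumes lists the lowest cell containing the opening volume of each period.

Since $f_k$ and $g_k$ are non-decreasing, the pointwise minimum and maximum of two feasible sequences are feasible. Replacing the two sequences by their minimum and maximum preserves the sum of the linear terms in the objective. It does not increase the sum of the terms $(y-x)^+$.

Suppose that the two sequences are optimal from $x\le x'$. It follows that their minimum is optimal from $x$, and their maximum is optimal from $x'$. By compactness there is a greatest optimal sequence from each $x$, and it is non-decreasing in $x$.

Every entry of its itinerary is thus non-decreasing in $x$. The domain of $Y_k$ consequently splits into $O(pn)$ intervals, on each of which this itinerary is constant.

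**Each itinerary gives few pieces.** Restrict each opening volume to its prescribed cell. The problem becomes a linear programme, so its value functions $\tilde Y_k$ are concave.

Choose maximisers $\alpha\le\beta$ of $\tilde Y_k(y)-(F_k+\mu)y$ and of $\tilde Y_k(y)-F_ky$, respectively. An optimal choice in the restricted version of (A.1) is

$$y(x)=\begin{cases}\min\{f_k(x),\alpha\},&x<\alpha,\\ x,&\alpha\le x\le\beta,\\ \max\{g_k(x),\beta\},&x>\beta.\end{cases}$$

On the prescribed cell this map is non-decreasing, with at most five affine pieces. The term $(y(x)-x)^+$ is affine on each of them. Hence $\tilde Y_{k-1}$ has at most four more breakpoints than $\tilde Y_k$. Each itinerary therefore contributes $O(n)$ pieces, and $Y_k$ has $O(pn^2)$ pieces in total.

**Running time.** Each piece of $Y_k$ comes from a basis of a linear programme with data of polynomial size. Its coefficients therefore have polynomial size. The same holds for the breakpoints, which are intersections of such pieces, and for the ends of the domain, which are given explicitly by Sec. 2.1.

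The maximum in (A.1) is attained at $g_k(x)$, at $x$, at $f_k(x)$, or at a breakpoint or domain end of $Y_k$. So $Y_{k-1}$ is the upper envelope of polynomially many segments. We compute this envelope and merge adjacent collinear pieces. After $n$ steps we obtain $W(\lambda)=Y_0(q_*)$, and a forward pass through (A.1) recovers a maximiser. This proves Theorem 3(a). ∎
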